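\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Tb}{{\overline{\mathcal{T}}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Unconstrained key capacities of a pure-loss bosonic broadcast
channel with homodyne and Gaussian receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homodyne detection suffices to reach the secret-key capacity of a
pure-loss optical link. We ask whether this remains true when the light
is split among several receivers, and each key must be hidden from the
eavesdropper and from the measurement records of the other receivers.
We allow an arbitrary quantum sender, unlimited energy, and two-way
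public discussion. For ideal homodyne receivers measuring a common
quadrature, we determine the capacity region. It lies exactly halfway
between the known LOCC-assisted region and the box formed by the
point-to-point capacities. For arbitrary ideal multimode Gaussian
measurements whose settings are announced in advance, we determine the
sum capacity up to a universal additive constant. With three or more
equal receivers, its ratio to the LOCC-assisted value tends to one half
as the loss vanishes, whereas two receivers come within half a bit of
that value. A collective non-Gaussian measurement restores the whole
LOCC-assisted key region, even if the sender only prepares squeezed
states.
\end{abstract}

\section{Introduction}

Loss limits the rate of optical quantum key distribution (QKD), however
much energy is spent \cite{TGW}. A pure-loss channel of transmittance
$\eta$ has secret-key capacity $-\log_2(1-\eta)$ when assisted by local
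operations and classical communication (LOCC) \cite{PLOB}. The receiver
needs only simple equipment to approach this limit, since squeezed
states, homodyne detection, and reverse reconciliation are enough (see
\cite{Rev}).

In an access network, a passive splitter connects one sender to $m$
receivers with transmittances $\eta_1,\ldots,\eta_m$. Takeoka,
Seshadreesan, and Wilde \cite{TSW16,TSW17} found the unconstrained
LOCC-assisted capacity region of this channel. For key rates
$K_1,\ldots,K_m$ it reads
\begin{equation}
\label{eq:tsw}
\sum_{i\in\cT}K_i\le\log_2\frac{1-\eta_{\Tb}}{1-\eta}
\end{equation}
for every set $\cT$ of receivers. Here $\eta=\sum_{i=1}^m\eta_i$, and
$\eta_{\Tb}$ is the total transmittance of the receivers outside $\cT$.
Because the receivers can help each other, this region is larger than the
box $K_i\le-\log_2(1-\eta_i)$ of point-to-point capacities. It is
achieved by quantum state merging \cite{HOW}, which calls for collective
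quantum operations by every party.

Ref.~\cite{TSW17} also proposed a squeezed-state protocol for the
network. Its rates fell short of \eqref{eq:tsw}, and the authors
suggested that better protocols might exist. Continuous-variable
protocols for many receivers have since been developed and demonstrated
\cite{Bian23,Haj,Pan,Bian25}. These works give achievable rates, and we
know of no converse showing how much of \eqref{eq:tsw} is out of reach
for their kind of detector. The limits on Gaussian key distillation in
\cite{LMA} concern two parties. The classical problem of generating
several mutually private keys was studied in \cite{YN,Zhou}, and the inner
and outer bounds of \cite{YN} meet only for special sources.

In this paper, we ask what becomes of \eqref{eq:tsw} when the receivers
are ordinary coherent detectors. As in \cite{TSW16}, every key must be
secret from the other receivers as well as from the eavesdropper. We
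obtain three results.
\begin{itemize}
\item Ideal homodyne receivers measuring a common quadrature obtain
exactly half of the gain from cooperation. Their capacity region is the
midpoint of \eqref{eq:tsw} and the box (Theorem~\ref{thm:hom}).
\item For ideal Gaussian receivers with settings announced in advance,
the sum capacity is within $5$ bits of
$-\frac12\log_2[(1-\eta)(1-\eta_1-\eta_2)]$, where $\eta_1,\eta_2$ are
the two largest transmittances (Theorem~\ref{thm:gauss}).
\item The obstacle is that a homodyne receiver learns too much about the
other receivers' data. A collective measurement that avoids this attains
all of \eqref{eq:tsw}, with no quantum memory at the sender
(Theorem~\ref{thm:erase}).
\end{itemize}

Both converses rest on one lemma. It uses an auxiliary receiver, a device
introduced by Gohari and Anantharam to bound the rate of a single key
\cite{GA} (see also \cite{GK}). We use one auxiliary receiver for all the
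keys, and charge for it separately against the adversary of each key. It
observes the channel input through added Gaussian noise. For homodyne
receivers, one unit of shot noise makes all the resulting inequalities
tight. The achievability proofs combine Devetak--Winter coding
\cite{DW05} with the successive reconciliation of \cite{TSW17}.

Section~\ref{sec:model} defines the protocols and the receivers.
Section~\ref{sec:hom} treats homodyne receivers, Section~\ref{sec:gauss}
treats Gaussian receivers, and Section~\ref{sec:concl} lists open
problems. The collective measurement is described in the appendix.

\section{Key distillation protocol and the channel model}
\label{sec:model}

Logarithms are to base two, and quadratures are normalized to have
variance one in the vacuum. Alice's mode $A'$ enters a beam-splitter
network whose other inputs are in the vacuum. The outputs are
\begin{equation}
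\hat b_j=\sqrt{\eta_j}\,\hat a'+\text{vacuum terms},\qquad j=0,\ldots,m.
\end{equation}
Receiver $i\ge1$ gets the mode $B_i$. Eve gets the mode $E$, which has
index $0$ and transmittance $\eta_0=1-\eta$. We assume that all $\eta_j$
are positive. The subscripts $<i$, $>i$, $\ge i$, and $-i$ refer to the
receivers $j$ with $j<i$, $j>i$, $j\ge i$, and $j\ne i$. For example,
$\eta_{>i}=\sum_{j>i}\eta_j$. Neither these sets nor $\Tb$ include Eve.

The parties start with independent laboratories. They use the channel $n$
times, with arbitrary public discussion before, between, and after the
uses. Alice may perform any quantum operations and send states of any
energy. Finally, receiver $i$ outputs a key $U_i$ of $nK_i$ bits, and
Alice outputs her copy $U_i'$. Let $W_i$ consist of Eve's modes, the
public transcript $\Pi$, and everything held by the other receivers,
including all their measurement outcomes. An
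$(n,K_1,\ldots,K_m,\varepsilon)$ protocol satisfies, for every $i$,
\begin{equation}
\label{eq:sec}
\Pr[U_i\ne U_i']\le\varepsilon,\quad
\tfrac12\|\rho_{U_iW_i}-\pi_{U_i}\otimes\rho_{W_i}\|_1\le\varepsilon,
\end{equation}
where $\pi$ is the uniform state. Thus the receivers follow the protocol,
but are not trusted with each other's keys. The private states distilled
in \cite{TSW16} give this guarantee. We call a rate tuple achievable if
such protocols exist with $\varepsilon\to0$ as $n\to\infty$, and take the
closure to obtain the capacity region.

We consider two classes of receivers. In both, all processing after the
measurement is classical.

\emph{Homodyne receivers} all measure the quadrature $\hat q$ of every
mode that they receive.

\emph{Gaussian receivers} work on blocks of channel uses, of any lengths.
On each block, each receiver appends vacuum modes, applies a Gaussian
unitary, and homodynes all of his modes. The unitaries may differ between
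receivers and between blocks, but they must be determined by the public
transcript before the block is sent. This class includes heterodyne
detection and homodyne detection at arbitrary angles.

The detectors are ideal. Inefficiency is covered by lowering $\eta_i$,
provided that the undetected light is given to Eve.

\section{Unconstrained capacity region with homodyne receivers}
\label{sec:hom}

Our first result gives the exact region.

\begin{theorem}
\label{thm:hom}
With homodyne receivers, the unconstrained key capacity region of the
pure-loss bosonic broadcast channel consists of the nonnegative tuples
such that
\begin{equation}
\label{eq:hom}
\sum_{i\in\cT}K_i\le\frac12\log\frac{1-\eta_{\Tb}}{1-\eta}
+\frac12\sum_{i\in\cT}\log\frac1{1-\eta_i}
\end{equation}
for all nonempty $\cT\subseteq\{1,\ldots,m\}$. To achieve it, Alice needs
only displaced squeezed states and classical memory.
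\end{theorem}

For $(\eta_1,\eta_2)=(0.2,0.3)$, the bounds on $K_1$, $K_2$, and
$K_1+K_2$ are $0.404$, $0.596$, and $0.918$, compared with $0.485$,
$0.678$, and $1$ in \eqref{eq:tsw}. For an equal split, the sum capacity
in \eqref{eq:tsw} is $-\log(1-\eta)$ for every $m$. With homodyne
receivers it decreases with $m$ to
\begin{equation}
\tfrac12\left[-\log(1-\eta)+\eta\log e\right].
\end{equation}
The two values agree to first order at high loss, and their difference is
unbounded at low loss.

\subsection{Achievability part}
\label{sec:ach}

We use two standard coding results. Take $n$ independent copies of a
finite-valued variable $J$ with side information $Q$. Let $f$ be a
uniformly random function of $J^n$ with $nr$ output bits. The following
hold on average over $f$ as $n\to\infty$.
\begin{itemize}
\item[(C1)] If $r>H(J|Q)$, then $J^n$ can be recovered from $f(J^n)$ and
$Q^n$ with vanishing error, and hence with vanishing disturbance
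\cite{DW03}.
\item[(C2)] If $r<H(J|Q)$, then $f(J^n)$ becomes uniform and independent
of $Q^n$ in trace distance \cite{Ren,TCR}.
\end{itemize}
Both extend from finite dimensions to our bosonic and real-valued side
information. In (C1), the decoder first applies a fixed finite-dimensional
truncation. In (C2), the error bound does not depend on the dimension of
$Q$, and truncation can only raise $H(J|Q)$. The truncation can therefore
be removed at fixed $n$.

Suppose that Alice uses the same source at each channel use and keeps a
system $A$, and that receiver $i$ obtains a real outcome $Y_i$. He
quantizes it to a finite-valued $J_i$ and publishes a hash of rate
$r_i>H(J_i|AJ_{>i})$. By (C1), Alice recovers $J_m^n,\ldots,J_1^n$ in
turn. His key is a second hash of rate $K_i$. By (C2) applied to the pair
of hashes, it satisfies \eqref{eq:sec} if $r_i+K_i<H(J_i|EY_{-i})$. Now
refine the quantization. Data processing and lower semicontinuity of the
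mutual information show that the rates
\begin{equation}
\label{eq:dw}
K_i=I(Y_i;AY_{>i})-I(Y_i;EY_{-i})
\end{equation}
can be approached simultaneously. A negative rate is replaced by zero.

Let the source be a two-mode squeezed vacuum (TMSV) with mean photon
number $N_S$ per mode, and write $[x]=1+2xN_S$. Let
$v=(\sqrt{\eta_0},\ldots,\sqrt{\eta_m})^T$, which is a unit vector. The
$q$ quadratures of the outputs have covariance $I+2N_Svv^T$. So do the
$p$ quadratures, and the two sets are uncorrelated.

A set of outputs of total transmittance $\kappa$ can be rotated into one
mode and some vacua. Condition it on $q$ measurements of other outputs
with total transmittance $\alpha$, and on $p$ measurements with total
transmittance $\beta$. Taking Schur complements shows that its entropy is
$s(\nu)$, where
\begin{equation}
\label{eq:nu}
\nu^2=\frac{[\kappa+\alpha]}{[\alpha]}\,\frac{[\kappa+\beta]}{[\beta]}
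\end{equation}
and $s(\nu)=\frac{\nu+1}2\log\frac{\nu+1}2-\frac{\nu-1}2\log\frac{\nu-1}2$
\cite{Wee}. The difference $s(\nu)-\log\nu$ increases from $0$ to
$\log(e/2)$, so
\begin{equation}
\label{eq:s}
\log\nu\le s(\nu)\le\log(e\nu/2),
\end{equation}
and the upper bound becomes exact as $\nu\to\infty$.

Let all receivers measure $\hat q$. If $Q$ is a set of outputs other than
$B_i$, with total transmittance $\kappa>0$, then \eqref{eq:nu} gives
\begin{equation}
\label{eq:hol}
I(Y_i;Q)=\frac12\log[\eta_i]-\frac12\log\frac{\kappa+\eta_i}{\kappa}+o(1)
\end{equation}
as $N_S\to\infty$.

Let Alice also measure $\hat q$ on her half of the TMSV, with outcome
$M$. Equivalently, she draws $M$ and sends a displaced squeezed state with
$q$ variance $1/[1]$. Given $M$, the outcomes of a set $\mathcal S$ of
receivers have covariance $I-(1-1/[1])v_{\mathcal S}v_{\mathcal S}^T$,
whose determinant tends to $1-\eta_{\mathcal S}$. Since $Y_i$ has variance
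$[\eta_i]$,
\begin{equation}
\label{eq:mi}
I(Y_i;MY_{>i})=\frac12\log[\eta_i]
+\frac12\log\frac{1-\eta_{>i}}{1-\eta_{\ge i}}+o(1).
\end{equation}
Use \eqref{eq:dw} with $A=M$, and bound $I(Y_i;EY_{-i})$ by
$I(Y_i;EB_{-i})$, for which $\kappa=1-\eta_i$. In the limit we achieve
\begin{equation}
\label{eq:corner}
K_i=\frac12\log\frac{1-\eta_{>i}}{1-\eta_{\ge i}}
+\frac12\log\frac1{1-\eta_i}.
\end{equation}

The first term in \eqref{eq:hom} equals
$\frac12\log(1+\eta_{\cT}/\eta_0)$, so the right-hand side of
\eqref{eq:hom} is increasing and submodular in $\cT$. Its increments along
the chain $\cT=\{1,\ldots,i\}$ are \eqref{eq:corner}. By Edmonds' theorem
\cite{Edm}, every point of the region is dominated by a convex combination
of these increment vectors, taken over all orderings of the receivers.
Time sharing completes the proof of achievability.

\subsection{Converse part}

A key that is secret from Eve stays secret if she measures her modes, so
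we may choose a measurement for her. Each block then produces classical
outcomes $Y=(Y_0,\ldots,Y_m)$.

The idea is to imagine revealing a noisy function $\theta$ of $Y$. The key
that survives is limited by the correlation between sender and receivers
given $\theta$. The key that is lost is limited by how much $\theta$ adds
to what each adversary already knows.

\begin{lemma}
\label{lem:aux}
Fix disjoint groups $\cG$ of receivers with union $\cT$. Suppose that for
each allowed setting of a block of $k$ uses we can choose
\begin{itemize}
\item a measurement for Eve and a real vector $X=X(Y)$,
\item for each $\cG$, an estimate $X_{\cG}$ computed from $Y_0$ and the
outcomes of the receivers outside $\cG$, and
\item matrices $S>0$ and $\Delta_{\cG}\ge0$,
\end{itemize}
with the following properties. Let $\theta=X+N$, where $N$ is independent
centered Gaussian noise of covariance $S$. For every joint state of the
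block's input and a reference system $L$,
\begin{align}
I(LY_{\Tb};Y_{\cT}|\theta)&\le ka,\label{eq:a}\\
\mathbb E\,(X-X_{\cG})(X-X_{\cG})^T&=\Delta_{\cG},\label{eq:delta}\\
\sum_{\cG}\tfrac12\log\det(I+S^{-1}\Delta_{\cG})&\le kb.\label{eq:b}
\end{align}
Then every $(n,K_1,\ldots,K_m,\varepsilon)$ protocol satisfies
\begin{equation}
(1-2\varepsilon)\sum_{i\in\cT}K_i\le a+b+2m/n.
\end{equation}
\end{lemma}

\begin{proof}
Generate a variable $\theta$ for each block, and let $\Theta$ be the list
of those generated so far. No party sees them, so they do not affect the
protocol.

\emph{The key that survives.} At any stage, let $V$ be the classical
records of the receivers in $\cT$, including their private randomness. Let
$L$ be the laboratories of Alice and the remaining receivers. The quantity
$I(L;V|\Theta\Pi)$ is initially zero. By data processing and the chain
rule, it does not increase when either side acts locally or sends a public
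message.

Just before a block is sent, write it as $I(LA';V|\Theta\Pi)$, where $A'$
is the block's input. Just afterwards it is
\begin{align}
&I(LY_{\Tb};VY_{\cT}|\theta\Theta\Pi)\nonumber\\
&\quad\le I(LY_{\Tb}\theta;V|\Theta\Pi)
+I(LY_{\Tb};Y_{\cT}|\theta V\Theta\Pi)\nonumber\\
&\quad\le I(LA';V|\Theta\Pi)+ka.
\end{align}
The last step uses data processing for the map $A'\to Y_{\Tb}\theta$,
which depends only on $\Pi$, and \eqref{eq:a} for each value of
$V\Theta\Pi$. At the end of the protocol we therefore have
$I(U_{\cT}';U_{\cT}|\Theta\Pi)\le na$. With $K=\sum_{i\in\cT}K_i$, Fano's
inequality gives
\begin{equation}
\label{eq:survive}
H(U_{\cT}|\Theta\Pi)\le na+\varepsilon nK+m.
\end{equation}

\emph{The key that is lost.} Let $W_{\cG}$ consist of Eve's outcomes, the
full transcript, and the records of all receivers outside $\cG$. Given all
the classical variables of the protocol and Eve's outcomes, the entries of
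$\Theta$ are independent with laws $\mathcal N(X,S)$. The product of the
laws $\mathcal N(X_{\cG},S+\Delta_{\cG})$ depends only on $W_{\cG}$.
Hence, by the variational formula for mutual information,
\begin{multline}
I(U_{\cG};\Theta|W_{\cG})\\
\le\sum_{\rm blocks}\mathbb E\,
D\bigl(\mathcal N(X,S)\,\|\,\mathcal N(X_{\cG},S+\Delta_{\cG})\bigr).
\end{multline}
Condition on the transcript preceding a block, which fixes its setting.
By \eqref{eq:delta}, the expected relative entropy for that block is
$\frac12\log\det(I+S^{-1}\Delta_{\cG})$. Thus \eqref{eq:b} gives
\begin{equation}
\label{eq:lost}
\sum_{\cG}I(U_{\cG};\Theta|W_{\cG})\le nb.
\end{equation}

\emph{Combining the bounds.} After Eve's measurement, $W_i$ is classical.
By \eqref{eq:sec}, $U_i$ can be coupled to a uniform variable independent
of $W_i$, so that the two differ with probability at most $\varepsilon$.
Fano's inequality yields $H(U_i|W_i)\ge(1-\varepsilon)nK_i-1$. Each of
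$W_i$ and $W_{\cG}$ contains $\Pi$ and determines the keys of the
receivers whose records it includes. Two applications of the chain rule
now give
\begin{align}
(1-\varepsilon)nK-m&\le\sum_{\cG}H(U_{\cG}|W_{\cG})\nonumber\\
&\le\sum_{\cG}H(U_{\cG}|\Theta W_{\cG})+nb\nonumber\\
&\le H(U_{\cT}|\Theta\Pi)+nb,
\end{align}
where the middle step is \eqref{eq:lost}. Inserting \eqref{eq:survive}
proves the lemma.
\end{proof}

\smallskip
For Theorem~\ref{thm:hom}, take $k=1$ and let the groups be the single
receivers in $\cT$. Let Eve measure $\hat q$ as well, and put
\begin{equation}
X=v^TY,\qquad Z=Y-vX,\qquad S=1.
\end{equation}
The network acts on the $q$ quadratures by an orthogonal matrix. Hence $X$
is the outcome of measuring $\hat q$ on Alice's input, and $Z$ involves
only the vacuum inputs. For every input state, $Z$ is a centered Gaussian
vector of covariance $I-vv^T$, independent of $L$ and $X$.

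The vector $Y-v\theta=Z-vN$ has covariance $I$. Also, $L$ is independent
of $(Z,N)$ given $X$. Writing $h$ for differential entropy, we obtain
\begin{align}
I(LY_{\Tb};Y_{\cT}|\theta)&\le I(XY_{\Tb};Y_{\cT}|\theta)\nonumber\\
&\le h(Y_{\cT}-v_{\cT}\theta)-h(Z_{\cT}|Z_{\Tb})\nonumber\\
&=\frac12\log\frac{1-\eta_{\Tb}}{1-\eta}.
\end{align}
This is our value of $a$. The adversary of receiver $i$ estimates $X$ by
\begin{equation}
X_{\{i\}}=\frac{v^TY-v_iY_i}{1-\eta_i}=X-\frac{v_iZ_i}{1-\eta_i},
\end{equation}
which does not involve $Y_i$. The error has variance
$\Delta_{\{i\}}=\eta_i/(1-\eta_i)$, so \eqref{eq:b} holds with
\begin{equation}
b=\frac12\sum_{i\in\cT}\log\frac1{1-\eta_i}.
\end{equation}
Lemma~\ref{lem:aux} gives \eqref{eq:hom} as $n\to\infty$ and
$\varepsilon\to0$. This proves Theorem~\ref{thm:hom}.

\section{Unconstrained sum capacity with Gaussian receivers}
\label{sec:gauss}

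Two receivers can avoid learning each other's data by measuring conjugate
quadratures. The next theorem shows that this idea cannot be extended to a
third receiver by any choice of Gaussian measurements, even over many
modes.

\begin{theorem}
\label{thm:gauss}
Let $m\ge2$ and $\eta_1\ge\eta_2\ge\cdots\ge\eta_m$. Let $C_{\rm G}$ be
the supremum of $\sum_iK_i$ with the Gaussian receivers of
Section~\ref{sec:model} and an arbitrary sender. Then
\begin{equation}
\label{eq:gauss}
-\log\frac e2\le
C_{\rm G}-\frac12\log\frac1{(1-\eta)(1-\eta_1-\eta_2)}\le5.
\end{equation}
\end{theorem}

For $m=2$, it follows that $C_{\rm G}$ is within $\log(e/2)<0.45$ bits of
the LOCC-assisted sum capacity $-\log(1-\eta)$. In particular, the
assumption of a common quadrature cannot be dropped from
Theorem~\ref{thm:hom}. For an equal split with $m\ge3$, we have
$1-\eta_1-\eta_2\ge1/3$. The ratio of $C_{\rm G}$ to $-\log(1-\eta)$ then
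tends to $1/2$ as $\eta\to1$, uniformly in $m$. Because of the constant
$5$, the upper bound improves on \eqref{eq:tsw} only at very low loss.

Throughout the proof, let $w=1-\eta_1-\eta_2=\eta_0+\eta_{\ge3}$.

\subsection{Achievability part}

Alice uses the TMSV and keeps her half $A$ in a quantum memory. Receiver
$1$ measures $\hat q$, and all the others measure $\hat p$. We evaluate
\eqref{eq:dw}.

For $i\ge3$, the calculation leading to \eqref{eq:corner} applies with $p$
in place of $q$, since $A$ is at least as informative as $M$. Keeping only
the first term of \eqref{eq:corner} gives
\begin{equation}
\label{eq:rest}
\sum_{i\ge3}K_i\ge-\tfrac12\log(1-\eta_{\ge3})-o(1).
\end{equation}
Given the outcomes $Y_{\ge1}$, the state of $AE$ is pure. Moreover, $Y_1$
is independent of $Y_{\ge2}$. Therefore
\begin{align}
K_1&=H(A|Y_{\ge2})-H(E|Y_{\ge2}),\\
K_2&=H(A|Y_{\ge3})-H(A|Y_{\ge2})\nonumber\\
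&\qquad-H(E|Y_1Y_{\ge3})+H(E|Y_{\ge1}).
\end{align}
Purity also gives $H(A|Y_{\ge3})=H(B_1B_2E|Y_{\ge3})$. By \eqref{eq:nu},
$K_1+K_2=s(\nu_1)-s(\nu_2)-s(\nu_3)+s(\nu_4)$, where
\begin{align*}
\nu_1^2&=\frac{[1-\eta_{\ge3}]\,[1]}{[\eta_{\ge3}]},&
\nu_2^2&=\frac{[\eta_0]\,[\eta_0+\eta_{\ge2}]}{[\eta_{\ge2}]},\\
\nu_3^2&=\frac{[\eta_0+\eta_1]\,[w]}{[\eta_1]\,[\eta_{\ge3}]},&
\nu_4^2&=\frac{[\eta_0+\eta_1]\,[\eta_0+\eta_{\ge2}]}
{[\eta_1]\,[\eta_{\ge2}]}.
\end{align*}
Since $\nu_1\to\infty$, the bounds \eqref{eq:s} imply
\begin{align}
K_1+K_2&\ge\log\frac{\nu_1\nu_4}{\nu_2\nu_3}-\log\frac e2-o(1)\nonumber\\
&=\frac12\log\frac{1-\eta_{\ge3}}{\eta_0w}-\log\frac e2-o(1).
\end{align}
Adding \eqref{eq:rest} proves the lower bound in \eqref{eq:gauss}.

\subsection{Converse part}

We apply Lemma~\ref{lem:aux} with $\cT=\{1,\ldots,m\}$. Divide the
receivers into three groups according to their index modulo $3$. One group
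is empty if $m=2$. Since the transmittances are in decreasing order, each
group has $\eta_{\cG}\ge\eta_{\ge3}/3$, and so
\begin{equation}
\label{eq:groups}
\eta_0/2+\eta_{\cG}\ge w/3.
\end{equation}

\emph{Description of the measurements.} Fix a block of $k$ uses. Let
$\Omega$ be the standard symplectic matrix, and write
$\widetilde P=\Omega P\Omega^T$ for any matrix $P$. Receiver $j$ measures
a maximal commuting set of quadratures of his signal and ancilla modes.
After an invertible affine change of his outcomes, their coefficient
vectors are orthonormal. They span a Lagrangian subspace, whose orthogonal
projector $P$ satisfies $P+\widetilde P=I$. Let $C_j$ be the matrix of
coefficients of his $2k$ signal quadratures. Then $\Lambda_j=C_j^TC_j$ is
the signal block of $P$, and hence
\begin{equation}
\label{eq:lambda}
0\le\Lambda_j\le I,\qquad\Lambda_j+\widetilde\Lambda_j=I.
\end{equation}
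Let Eve heterodyne, so that $\Lambda_0=I/2$.

The measured observables can be written as $Y=C\hat r+C'\hat r'$. Here
$\hat r$ lists Alice's input quadratures, $\hat r'$ lists those of all
vacuum modes, and $C$ has blocks $\sqrt{\eta_j}\,C_j$. The network is
passive, so $CC^T+C'C'^T=I$. Define the positive definite matrices
\begin{equation}
F=\sum_{j=0}^m\eta_j\Lambda_j,\qquad
F_{\cG}=F-\sum_{j\in\cG}\eta_j\Lambda_j.
\end{equation}

\emph{The auxiliary receiver.} Take the least-squares estimates
\begin{equation}
X=F^{-1}C^TY,\qquad
X_{\cG}=F_{\cG}^{-1}\sum_{j\notin\cG}\sqrt{\eta_j}\,C_j^TY_j,
\end{equation}
where the sum includes $j=0$. Each equals $\hat r$ plus vacuum terms. The
input cancels in their difference, and $CC^T+C'C'^T=I$ gives
\eqref{eq:delta} with $\Delta_{\cG}=F_{\cG}^{-1}-F^{-1}$. Choose
\begin{equation}
\Sigma=\sum_{\cG}F_{\cG}^{-1},\qquad S=\Sigma-F^{-1}+I.
\end{equation}
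Then $S>\sum_{\cG}\Delta_{\cG}$. The left-hand side of \eqref{eq:b} is at
most $\frac{\log e}2\Tr(S^{-1}\sum_{\cG}\Delta_{\cG})\le k\log e$, so we
may take $b=\log e$.

The vacuum terms in $X$ have covariance $F^{-1}-I$. As an operator on the
input, the expectation of $e^{iz^T\theta}$ is therefore
$e^{iz^T\hat r}e^{-z^T\Sigma z/2}$. Since $\Sigma\ge3I$, there is a
centered Gaussian state $\sigma$ with covariance $\Sigma$, and $\theta$ is
the outcome of the measurement
$\{D_\theta\sigma D_\theta^\dagger\,d\theta\}$ on the input. Here
$D_\theta$ is the displacement operator, and $d\theta$ is normalized so
that $\int D_\theta\rho D_\theta^\dagger\,d\theta=I$ for every state
$\rho$.

To verify \eqref{eq:a}, we may assume that $L$ purifies the input $\rho$.
The receivers' outcomes are classical, so
$I(L;Y_{\cT}|\theta)\le H(L|\theta)$. Such posterior entropies of Gaussian
measurements are studied in \cite{HK}, and a simple bound suffices here.
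The unnormalized state of $L$ given $\theta$ has the same nonzero spectrum
as $\sigma^{1/2}D_\theta^\dagger\rho D_\theta\sigma^{1/2}$. These
operators integrate to $\sigma$, so concavity gives
$H(L|\theta)\le H(\sigma)$. The squares of the $k$ symplectic eigenvalues
of $\Sigma$ sum to $\frac12\Tr\Sigma\widetilde\Sigma$. By \eqref{eq:s} and
Jensen's inequality,
\begin{equation}
\label{eq:Hsigma}
\frac1kI(L;Y_{\cT}|\theta)\le
\log\frac e2+\frac12\log\frac{\Tr\Sigma\widetilde\Sigma}{2k}.
\end{equation}

\emph{The role of the third group.} The trace in \eqref{eq:Hsigma} is a
sum of nine terms $\Tr F_{\cG}^{-1}\widetilde F_{\cG'}^{-1}$. For each
term, choose a group $\cG''$ different from both $\cG$ and $\cG'$. Both
$F_{\cG}$ and $F_{\cG'}$ dominate
\begin{equation}
P=\frac{\eta_0}2I+\sum_{j\in\cG''}\eta_j\Lambda_j.
\end{equation}
By \eqref{eq:lambda}, $\widetilde P=(\eta_0+\eta_{\cG''})I-P$, and the
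eigenvalues of $P$ lie between $\eta_0/2$ and $\eta_0/2+\eta_{\cG''}$.
With \eqref{eq:groups}, this gives $P\widetilde P\ge(\eta_0w/6)I$. Hence
\begin{equation}
\Tr F_{\cG}^{-1}\widetilde F_{\cG'}^{-1}
\le\Tr P^{-1}\widetilde P^{-1}\le\frac{12k}{\eta_0w}.
\end{equation}
We may thus take $a=\log\frac e2+\frac12\log\frac{54}{\eta_0w}$.
Lemma~\ref{lem:aux} gives
\begin{equation}
C_{\rm G}\le\frac12\log\frac1{\eta_0w}+\log\frac{e^2\sqrt{54}}2.
\end{equation}
The last term is less than $5$, which proves Theorem~\ref{thm:gauss}.

\section{Conclusion}
\label{sec:concl}

Homodyne detection is optimal for a single pure-loss link, but not for a
splitter whose users keep their keys from each other. When all receivers
measure the same quadrature, exactly half of the gain from cooperation
remains, whatever the sender does. For three or more equal receivers,
other ideal Gaussian measurements with announced settings improve the sum
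rate by at most a constant, while the gap to the LOCC-assisted value is
unbounded at low loss.

Several questions remain. The exact region for Gaussian receivers is open,
as is the effect of trusted detector noise and of settings that stay
secret. We also do not know whether Gaussian receivers can exceed
\eqref{eq:hom} when Alice only prepares Gaussian states and has no quantum
memory. Our converses assume vanishing error, and a strong converse would
be of interest. Finally, the energy-constrained point-to-point capacity
has recently been determined \cite{FMGL,P26}, and one may ask for the
analogue of Theorem~\ref{thm:hom} at finite energy.

\section*{Appendix: a measurement that restores the full region}

In Section~\ref{sec:ach}, each receiver uses only two hashes of his data.
The rest of his record is of no use to him, but it reveals something about
the other keys. We now let him measure the hashes alone and then erase the
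rest by a Fourier measurement. This way of removing a copy of a classical
variable is familiar from the conversion of key into entanglement
\cite{DW05}. The ordered privacy amplification below is related to the
hierarchy of trust in \cite{Haj}, but here no receiver has to trust
another with his key.

\begin{theorem}
\label{thm:erase}
Suppose that each receiver may make an arbitrary collective measurement on
his $n$ modes. Then every nonnegative tuple satisfying \eqref{eq:tsw} is
in the capacity region defined by \eqref{eq:sec}. Alice needs only
displaced squeezed states and classical memory, and the public discussion
consists of one message from each receiver.
\end{theorem}

\begin{proof}
Alice sends the squeezed states of Section~\ref{sec:ach} and keeps $M$.
Fix $N_S$ and a small $\delta>0$, and put $d=2\lceil\delta^{-2}\rceil$.
Write the quadrature of $B_i$ uniquely as
\begin{equation}
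q=\delta(j+dl)+\phi,\qquad -d/2\le j<d/2,
\end{equation}
with $j,l$ integers and $0\le\phi<\delta$. This factors $B_i$ into a qudit
$B_i'$ with basis $\{|j\rangle\}$ and a remainder $B_i''$. Let $J_i$ be
the outcome of measuring $B_i'$ in that basis. We concede all the
remainders to Eve and write $E'=EB_1''\cdots B_m''$.

This concession costs nothing as $\delta\to0$. The mode $B_i$ has finite
energy. By the Poincar\'e and Chebyshev inequalities, its state has weight
$1-O(\delta^2)$ on the wave functions that are supported on $l=0$ and
constant in $\phi$. The remainders are therefore within $O(\delta)$ of a
fixed pure state, in a product with everything else. By continuity of the
conditional entropy \cite{Win}, adding them to the conditioning system
changes the entropy of $J_i$ by $O(\delta\log d)$, which tends to zero.
Data processing then gives
\begin{equation}
H(J_i|E'J_{<i})\ge H(J_i)-I(Y_i;EB_{<i})-o(1).
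\end{equation}
Also $\delta J_i\to Y_i$, so lower semicontinuity gives
\begin{equation}
H(J_i|MJ_{>i})\le H(J_i)-I(Y_i;MY_{>i})+o(1).
\end{equation}
Apply \eqref{eq:mi}, and \eqref{eq:hol} with $\kappa=1-\eta_{\ge i}$. As
$\delta\to0$ and then $N_S\to\infty$, the difference of the two
right-hand sides tends to
\begin{equation}
\label{eq:full}
\log\frac{1-\eta_{>i}}{1-\eta_{\ge i}}.
\end{equation}

Let each $K_i\ge0$ be smaller than \eqref{eq:full}. We can then choose
$N_S$, $\delta$, and rates $r_i$ such that
\begin{equation}
r_i>H(J_i|MJ_{>i}),\qquad r_i+K_i<H(J_i|E'J_{<i}).
\end{equation}
Let $G_i$ be a pair of hashes of $J_i^n$, namely a public message of rate
$r_i$ and a key of rate $K_i$. Write $G=(G_1,\ldots,G_m)$. Suppose first
that all the qudits are measured in the basis $\{|j\rangle\}$. By (C1) and
(C2), the hash functions can be fixed so that, with vanishing error,
\begin{itemize}
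\item[(i)] Alice computes all the $J_i^n$ from $M^n$ and the messages;
\item[(ii)] $G$ is uniform and independent of $E'^n$.
\end{itemize}
For (ii), note that each $G_i$ is nearly uniform given $E'^nJ_{<i}^n$, and
hence given $E'^nG_{<i}$.

In the actual protocol, receiver $i$ makes the projective measurement of
$G_i$ alone. He then measures his $n$ qudits in the Fourier basis, with
outcome $O_i$. The joint state of $M^n$, $G$, and $E'^n$ is the same as
before. Thus Alice still obtains the keys, and (ii) still holds.

By (i), after the first measurement the qudits would be found, with
probability tending to one, in a basis state determined by $M^n$ and $G$.
By the gentle measurement lemma, the global state approaches one in which
they are exactly in that basis state. For such a state, the Fourier
outcomes are uniform and independent of $M^n$, $G$, and $E'^n$. Hence
$(G,O_1,\ldots,O_m)$ is asymptotically uniform and independent of $E'^n$.

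The system $W_i$ can be produced from $E'^n$, the $O_j$, the pairs $G_j$
with $j\ne i$, and the message part of $G_i$. The key part of $G_i$ is
asymptotically uniform and independent of all of these, which proves
\eqref{eq:sec}. Finally, the rates \eqref{eq:full} are the increments of
the submodular bound \eqref{eq:tsw} along the chain $\cT=\{1,\ldots,i\}$.
Reordering the receivers and time sharing give the whole region.
\end{proof}

\end{document}
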